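# HOW MUCH DATA DOES IT TAKE TO ORIENT A RELU NETWORK EFFICIENTLY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Gaussian covariates, a sum of ReLU units reveals its hyperplanes more readily than their orientations. With noiseless labels, orientation is known to be NP-hard under a subset-sum margin and tractable under positive independence. We show that label noise brings the hardness back inside the tractable regime, and we measure it. Our networks have $k$ units in dimension $d$, with constant norm bounds, angular separation and subset-sum margin.

Suppose first that $d\ge k$, that the weight matrix has least singular value at least $\gamma$, and that the labels carry Gaussian noise of variance $\sigma^2\le1$, where $\gamma/\sigma$ is a sufficiently small inverse polynomial. Then $\mathrm{poly}(k,d)$ samples suffice statistically, whatever $\gamma$ is. Under the randomized Exponential Time Hypothesis (ETH), however, the sample complexity of polynomial-time recovery is $\widetilde\Theta(\sigma^2\sqrt{kd}/\gamma^2)$. The weaker hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ gives the same threshold up to an arbitrarily small power of $k$.

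Suppose next that the weights are positively independent with margin $\eta\le c/\log k$, that $d\ge C\log^3k$, and that the labels are within $\varepsilon$ of the network in $L^2$. Recovery is impossible for $\varepsilon\ge C/\sqrt k$. For $\varepsilon\le1/(\sqrt k\log^3k)$, the optimal running time under ETH is $\exp(\widetilde\Theta(1+\min\{\varepsilon\sqrt k/\eta,d,k\}))$.

## 1 INTRODUCTION

Consider the planted network
$$f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(w_\ell^\top x)=\frac12\sum_{\ell=1}^k|w_\ell^\top x|+\frac12m^\top x,\qquad m=\sum_{\ell=1}^kw_\ell,\tag{1}$$
with $x\sim\mathcal N(0,I_d)$. Its even part determines separated weights up to sign, and the signs must be read from the single vector $m$. Anonymous (2027) shows that this last step is NP-hard even when all subset sums of the weights stay away from zero. The same work gives a polynomial-time algorithm when the weights are positively independent with margin $\eta$. That condition covers weight matrices of full column rank, for which $\eta\ge\sigma_{\min}(W)/\sqrt k$.

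The resulting sample bound grows polynomially in $1/\eta$, much as earlier recovery guarantees grow with the condition number (Zhong et al., 2017; Ge et al., 2018; Bakshi et al., 2019). Under a constant subset-sum margin there is no statistical reason for this growth, even with noisy labels. We therefore ask:

> *How far can an efficient learner reduce the dependence on the margin or the condition number?*

Our contributions are the following. All of them assume constant norm bounds, angular separation and subset-sum margin.

- **A tight computational sample complexity from worst-case hardness.** For full-rank networks with Gaussian noise and polynomially small $\gamma/\sigma$, polynomial-time recovery is possible from $\widetilde O(\sigma^2\sqrt{kd}/\gamma^2)$ samples. With $c\sigma^2\sqrt{kd}/\gamma^2$ samples, ETH rules out time $2^{o(k)}$. The statistical sample complexity is bounded independently of $\gamma$, so the gap can be an arbitrarily large polynomial.

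- **A tight tradeoff between time and robustness.** For margin $\eta\le c/\log k$ and dimension $d\ge C\log^3k$, we determine the cost of tolerating a misspecification $\varepsilon$, under ETH and up to logarithmic factors in $\varepsilon$ and in the exponent. The cost begins to rise near $\varepsilon=\eta/\sqrt k$. Its logarithm then grows linearly in $\varepsilon$ until it reaches the cost of exhaustive search or recovery becomes impossible near $\varepsilon=1/\sqrt k$.

- **Necessity of the factor $1/\eta^2$ for wide networks.** With Gaussian noise, $\eta\le\log^{-2}k$ and $d\ge C\log^3k$, polynomial-time learners need $\widetilde\Omega(\sigma^2k/\eta^2)$ samples under ETH. When $\eta/\sigma$ is polynomially small, an algorithm matches this within a factor $\widetilde O(d)$.

The lower bounds rely on label noise, although inverse-polynomial noise is enough. They make no claim about noiseless labels.

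## 2 STATISTICAL BASELINE

Every network in this paper satisfies the first assumption below. Its constants are those of the hardness theorem of Anonymous (2027).

**Assumption 2.1 (Constant margins).** *The weights satisfy $1/12\le\|w_\ell\|\le1$. Distinct weights have cosine at most $1/2$ in absolute value. Every nonempty subset of the weights has a sum of norm at least $1/12$.*

We add one of two conditions, each of which makes the noiseless problem tractable.

**Assumption 2.2 (Positive independence).** *For all $\alpha\ge0$, $\|W\alpha\|\ge\eta\sum_\ell\alpha_\ell\|w_\ell\|$.*

**Assumption 2.3 (Full rank).** *We have $d\ge k$ and $\sigma_{\min}(W)\ge\gamma$.*

The learner knows the parameters and sees independent pairs $(x,y)$ from one of two models.

**Gaussian noise.** Here $y=f_W(x)+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$ and $0<\sigma\le1$.

**Misspecification.** Here $y$ is arbitrary subject to $\mathbb E(y-f_W(x))^2\le\varepsilon^2$.

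A learner *recovers* a class if, on every instance of it, with probability at least $2/3$ it outputs all weights to within $1/100$, up to permutation.

Statements are for large $k$. The other parameters are rational-valued functions of $k$ that are computable in time $\mathrm{poly}(k)$, lie between $k^{-O(1)}$ and $k^{O(1)}$, and change by at most a constant factor from $k$ to $k+1$. The letters $c,C$ denote absolute constants, and tildes hide powers of $\log k$. Time counts arithmetic operations, square roots and random draws, as in the Gaussian real-arithmetic model of Anonymous (2027). The reductions run both in that model and on Turing machines, so each lower bound holds in whichever model its hypothesis is assumed.

**Theorem 2.4 (Statistical baseline).**

1. *With Gaussian noise, Assumption 2.1 alone permits recovery from $(kd)^C$ samples in time $2^k(kd)^C$.*
2. *Let $d\ge C\log^3k$ and $\eta\le c/\log k$. With misspecification $\varepsilon\ge C/\sqrt k$, no learner recovers the class given by Assumptions 2.1 and 2.2, whatever its time and sample size.*

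Neither $\eta$ nor $\gamma$ appears in the first bound. Any further dependence on them is a cost of efficiency.

## 3 HARDNESS OF LEARNING UNDER POSITIVE INDEPENDENCE

By ETH we mean that, for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. Put
$$n_\star=\frac{\sigma^2\sqrt{kd}}{\gamma^2}.$$

**Theorem 3.1 (Full rank, Gaussian noise).** *Consider the class given by Assumptions 2.1 and 2.3, with $\gamma\le\sigma(kd)^{-3}$.*

1. *Under ETH, no learner recovers it from $cn_\star$ samples in time $2^{o(k)}$.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every fixed $a>0$ no learner recovers it from $k^{-a}n_\star$ samples in polynomial time.*

The next two theorems allow the width to be far larger than the dimension. Both concern the class given by Assumptions 2.1 and 2.2, with $d\ge C\log^3k$ and $\eta\le c/\log k$.

**Theorem 3.2 (Positive independence, misspecification).** *Let $\varepsilon\le1/\sqrt k$ and $h=\min\{\varepsilon\sqrt k/\eta,\ d,\ k\}$. If $h/\log k\to\infty$, then under ETH no learner recovers the class in time $2^{o(h)}$. This holds even if the labels are a deterministic function of $x$ whose formula is given to the learner.*

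**Theorem 3.3 (Positive independence, Gaussian noise).** *Let $h=\min\{\sigma^2k/(n\eta^2),\ 1/\eta,\ d,\ k\}$. If $h/\log k\to\infty$, then under ETH no learner recovers the class from $n$ samples in time $2^{o(h)}$.*

In particular, for $\eta\le\log^{-2}k$, no polynomial-time learner succeeds with $\sigma^2k/(\eta^2\log^2k)$ samples.

## 4 TRACTABLE LEARNING AT THE THRESHOLDS

Our algorithms first estimate the unoriented weights and the vector $m$, and then decode the signs.

**Theorem 4.1 (Gaussian noise).** *Under Assumption 2.1, polynomial-time recovery is possible from*

1. *$(kd)^C+\widetilde O(n_\star)$ samples if Assumption 2.3 holds;*
2. *$(kd)^C+\widetilde O(\sigma^2kd/\eta^2)$ samples if Assumption 2.2 holds.*

**Theorem 4.2 (Misspecification).** *Under Assumptions 2.1 and 2.2, let $\varepsilon\le1/(\sqrt k\log^3k)$ and $h=\min\{\varepsilon\sqrt k/\eta,d,k\}$. Recovery is possible in time $\exp(O((1+h)\log^3k))$.*

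The term $(kd)^C$ is negligible once $\gamma/\sigma$ or $\eta/\sigma$ is a small enough inverse polynomial. Theorems 3.1 and 4.1 then locate the computational threshold at $n_\star$ up to logarithms. Across this threshold the running time falls from exponential to polynomial. Theorems 3.2 and 4.2 describe a gradual transition instead.

Two gaps remain. Theorem 3.3 and Theorem 4.1(2) differ by a factor $\widetilde O(d)$, so they agree up to logarithms only in polylogarithmic dimension. Also, the algorithm of Theorem 4.2 takes quasi-polynomial time even when $h$ is bounded.

## 5 RELATED WORK

**Learning Positive ReLU Networks.** Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks as functions in fully polynomial time, without assumptions on the weights. Such a guarantee does not orient the neurons. Our hard instances belong to the class that they learn. From Anonymous (2027) we use the identification of orientation as the source of hardness, the replication gadget, the box relaxation, the initial unoriented estimator and a Gram matrix bound.

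**Hardness for Shallow Networks.** Lower bounds under Gaussian covariates typically rely on restricted algorithms or average-case assumptions. Examples are the correlational query bound of Diakonikolas et al. (2020), the lattice-based bound of Li et al. (2025) and the reduction from tensor decomposition of Mondelli & Montanari (2019). The first two concern signed output weights, and the third concerns polynomial activations. The NP-hardness theorem of Anonymous (2027) does not apply under positive independence and gives no finite sample threshold.

**Computational and Statistical Tradeoffs.** The closest precedent is Zhang et al. (2014). Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they construct fixed designs on which efficient sparse regression must pay for a small restricted eigenvalue. We borrow their idea of perturbing an NP-hard linear system and covering the perturbation with noise. Blanc et al. (2025) obtain tradeoffs from exponential hardness of NP for specially constructed concept classes. Here the covariates are standard Gaussian, and the main task is to find the correct dependence on width and dimension.

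**Other Ingredients.** The alternating weights in Lemma A.1 are modeled on dual witnesses for approximate degree (Špalek, 2008; Bun & Thaler, 2013). Small movements of many neurons that compensate for one reversed neuron also appear in the spurious minima of Safran & Shamir (2018). The random contraction in Appendix C.3 is a standard tensor method; see Schramm & Steurer (2017).

## 6 PROOF OVERVIEW AND KEY IDEAS

**Making a Hard Instance Positively Independent.** Start from a hard system $Ps=Q$ in $K$ unknown signs, and raise the singular values of $P$ to at least $\gamma$. The oriented columns now have margin at least $\gamma/\sqrt K$. Their sum differs from a known vector by a discrepancy $\delta$ of norm at most $\gamma\sqrt K$. The discrepancy encodes the solution, so the reduction cannot compute it.

**Hiding the Discrepancy.** We add about $k$ padding neurons and move each by about $\delta/k$, so that the first moment is known exactly. The changes that these movements cause in the even part nearly cancel. The network is then within $O(\|\delta\|/\sqrt k)$ of a known function. Positive independence works against this cancellation, because all padding neurons lean in a common direction. We restore it by using several inclinations with alternating coefficients.

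**Hiding the Perturbation.** When $d\gg k$, we place the perturbation in a random subspace. To first order, the solution then affects only the covariance of the labels. This raises the threshold from $\sigma^2k/\gamma^2$ to $\sigma^2\sqrt{kd}/\gamma^2$.

**Matching the Threshold.** With $n_\star$ samples and $d\gg k$, the error in the estimated weight matrix can exceed $\gamma$ in operator norm. Two successive estimates nevertheless give an approximate left inverse. Each further estimate then reduces the number of wrong signs by a factor of four.

## A PADDING AND THE STATISTICAL BASELINE (PROOF OF THEOREM 2.4)

Norms of functions are Gaussian $L^2$ norms, and unmarked matrix norms are operator norms. Let $X,H$ be independent centered Gaussians, where $X$ has standard deviation at least $1/2$ and $H$ has standard deviation $b$. Then
$$\big\|\,|X+H|-|X|-\mathrm{sign}(X)H\,\big\|\le Cb^{3/2},\tag{2}$$
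because the expression inside the norm is at most $2|H|\mathbf 1\{|X|\le|H|\}$.

### A.1 Padding with a margin

A *padding* consists of unit vectors $b_1,\dots,b_p$ and scalars $a_1,\dots,a_p$ such that:

- **(P1)** $|b_i^\top b_j|\le1/3$ for $i\ne j$, and every nonempty subset sum of the $b_j$ has norm at least $1/2$;
- **(P2)** $\sum_ja_j=1$ and $|a_j|\le100/p$;
- **(P3)** $\|\sum_ja_j\,\mathrm{sign}(b_j^\top x)\|\le C/\sqrt p$.

An orthonormal basis with $a_j=1/p$ is a padding. It needs $p$ dimensions, however, and its margin is only $1/\sqrt p$.

**Lemma A.1.** *Let $p$ be large and $d_0\ge C\log^3p$. A polynomial-time procedure outputs, with probability at least $0.9$, a padding in $\mathbb R^{1+d_0}$ whose vectors all have first coordinate at least $c/\log p$.*

*Proof.* Let $J$ be the least power of two with $J\ge\log_2p$. For $i=1,\dots,16J$ put
$$\theta_i=\frac{(2i-1)\pi}{32J},\qquad t_i=\frac{\sin\theta_i}2,\qquad \nu_i=(-1)^{i-1}g(\theta_i),\qquad g(\theta)=\frac{\sin^2(15J\theta/2)}{\sin^2(\theta/2)}.$$
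These numbers can be computed with square roots, and $1/(32J)\le t_i\le1/2$.

*The weights annihilate odd polynomials.* The Fejér kernel $g$ is a cosine polynomial of degree $15J-1$. If $R$ is an odd polynomial of degree at most $J$, then $g(\theta)R(\frac12\sin\theta)$ is a combination of the functions $\sin l\theta$ with $1\le l<16J$. For such $l$, telescoping gives
$$\sum_i(-1)^{i-1}\sin l\theta_i=-\frac{\sin l\pi}{2\cos l\theta_1}=0.$$
Hence
$$\sum_i\nu_iR(t_i)=0.\tag{3}$$

*The weights have substantial total mass.* Let $\omega=(2/\theta_1)^2$. Then
$$g(\theta_1)\ge\omega\sin^2(15\pi/64)\ge0.45\,\omega,\qquad g(\theta_i)\le\frac{\pi^2\omega}{4(2i-1)^2}.$$
Since $3^{-2}+7^{-2}+11^{-2}+\dots<0.16$, the negative weights total at most $0.4\,\omega$ in absolute value. Thus $\sum\nu_i\ge0.05\,\omega$, while $\sum|\nu_i|\le\pi^4\omega/32\le3.1\,\omega$.

*Sampling.* Independently for each $j$, draw an index $i$ with probability proportional to $|\nu_i|$, and draw $z_j$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Set
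$$b_j=\big(t_i,\sqrt{1-t_i^2}\,z_j\big),\qquad \chi_j=\mathrm{sign}(\nu_i),\qquad a_j=\chi_j\Big/\sum_l\chi_l .$$
We have $\mathbb E\chi_j\ge1/62$, so (P2) holds with probability $1-o(1)$.

By Hoeffding's inequality, each pair satisfies $|z_j^\top z_l|\le1/(64J)$ except with probability $p^{-3}$. Suppose all pairs do. Then $|b_j^\top b_l|\le1/3$. A sum of at least $32J$ of the $b_j$ has first coordinate at least $1$. For a smaller nonempty subset, the Gram matrix of its $z_j$ is at least $I/2$, so the sum has squared norm at least $3/8$. This proves (P1).

For (P3), recall that unit vectors $b,b'$ satisfy
$$\mathbb E_x[\mathrm{sign}(b^\top x)\,\mathrm{sign}(b'^\top x)]=\frac2\pi\arcsin(b^\top b')=\sum_{l\text{ odd}}\alpha_l(b^\top b')^l,\tag{4}$$
where $\alpha_l\ge0$ and $\sum\alpha_l=1$. The variable $z_1^\top z_2$ is symmetric. For odd $l$, averaging $(b_1^\top b_2)^l$ over it therefore leaves an odd polynomial of degree at most $l$ in the first coordinate of $b_1$. By (3), $\mathbb E[\chi_1\chi_2(b_1^\top b_2)^l]=0$ for odd $l\le J$. The remaining terms of (4) contribute at most $3^{-J}+p^{-3}\le2/p$. Therefore
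$$\mathbb E\Big\|\sum_j\chi_j\,\mathrm{sign}(b_j^\top x)\Big\|^2\le3p,$$
and Markov's inequality gives (P3). ∎

### A.2 Hiding a discrepancy

**Lemma A.2.** *Let $V=[v_1,\dots,v_K]$ and $s\in\{\pm1\}^K$, and suppose the vectors $s_\ell v_\ell$ satisfy Assumption 2.1. Let $m_0$ be such that $\delta=Vs-m_0$ has norm at most $1$. Given a padding with $p$ large, let $W$ consist of the vectors*
$$(s_\ell v_\ell,\ 0)\quad(\ell\le K),\qquad(-a_j\delta,\ b_j/2)\quad(j\le p).$$
*Then $W$ satisfies Assumption 2.1, and there is an explicit function $F$, depending only on $V$, $m_0$ and the padding, with*
$$\|f_W-F\|\le C\|\delta\|/\sqrt p.$$
*Suppose also that the padding comes from Lemma A.1, that $\eta\le c/\log p$, and that some $q_1$ with $\|q_1\|\le1$ has $s_\ell v_\ell^\top q_1\ge2\eta$ for all $\ell$. Then $W$ satisfies Assumption 2.2.*

*Proof.* Each padding neuron is within $100/p$ of $(0,b_j/2)$, which gives the norm and angle conditions. If a subset contains a padding neuron, the second block of its sum has norm at least $1/4$. All other subsets are covered by the hypothesis.

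Write $x=(x',x'')$ and define
$$F(x)=\frac12\sum_\ell|v_\ell^\top x'|+\frac12m_0^\top x'+\sum_j\mathrm{ReLU}(b_j^\top x''/2).$$
Since $\sum a_j=1$, the linear parts of $f_W$ and $F$ agree. Hence
$$2(f_W-F)=\sum_j\Big(|b_j^\top x''/2-a_j\delta^\top x'|-|b_j^\top x''/2|\Big).$$
Apply (2) to each term. The first-order terms sum to $-(\delta^\top x')\sum_ja_j\,\mathrm{sign}(b_j^\top x'')$. By independence and (P3), this has norm at most $C\|\delta\|/\sqrt p$. The remainders total at most $Cp(\|\delta\|/p)^{3/2}\le C\|\delta\|/\sqrt p$.

Finally, $q=(q_1,e_1)/\sqrt2$ has norm at most $1$ and inner product at least $\eta$ with every weight. So $\|W\alpha\|\ge q^\top W\alpha\ge\eta\sum\alpha_\ell$ for $\alpha\ge0$. ∎

### A.3 Proof of Theorem 2.4

**Fact A.3 (Anonymous, 2027, Theorem C.2).** *Under Assumption 2.1 and Gaussian noise, $\mathrm{poly}(k,d,1/\delta_0)$ samples and operations give, with probability $0.99$, vectors $\widehat v_\ell$ with $\|\widehat v_\ell-v_\ell\|\le\delta_0$. Here $v_\ell=s_\ell w_\ell$ for some signs $s_\ell$, after relabeling.*

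The cited theorem is stated without noise. Its proof uses the labels only through the unbiasedness of its source tensors (36) and the bound $(\mathbb Ey^4)^{1/2}\le\sqrt3k^2$ behind its inequality (37). Independent noise with $\sigma\le1$ preserves the first property and changes the second by a constant factor.

In this notation $m=Vs$. If $s'$ is another sign vector, then $V(s-s')$ is twice a nonempty subset sum of the weights. Thus
$$\|Vs'-m\|\ge1/6\qquad\text{for all sign vectors }s'\ne s.\tag{5}$$

For part 1, take $\delta_0=1/(100k)$ and estimate $m=2\mathbb E[yx]$ to within $1/100$ by averaging. Every residual $\|\widehat Vs'-\widehat m\|$ is then within $1/50$ of its true value. By (5), exhaustive minimization returns $s$.

For part 2, apply Lemma A.2 with $K=1$, $v_1=1/2$, $m_0=0$, $q_1=s$ and a padding from Lemma A.1. The two choices $s=\pm1$ give networks in the class that lie within $C/\sqrt k$ of the same $F$. No output is correct for both. ∎

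## B PROOFS OF HARDNESS (THEOREMS 3.1–3.3)

ETH implies that 3-SAT remains exponentially hard on formulas with at most one solution (Calabro et al., 2008). The sparsification lemma (Impagliazzo et al., 2001) creates no new solutions. Hence there is $c_\star>0$ such that no randomized algorithm solves all uniquely satisfiable 3-CNF formulas with $N$ clauses in time $O(e^{c_\star N})$. If only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is assumed, none does so in polynomial time (Valiant & Vazirani, 1986).

### B.1 Step 1: A hard core of linear size

**Lemma B.1.** *From a uniquely satisfiable 3-CNF formula with $N$ clauses one can compute a rational $K'\times K$ matrix $P$ and a vector $Q$, with $100\le K\le500N$ and $K'\le2K$, such that the following hold.*

- *A sign vector $s$ encoding the solution satisfies $Ps=Q$.*
- *$\|P\|\le0.92$, and the columns $P_\ell$ have norm at least $0.9$ and absolute cosines at most $2/99$.*
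- *Nonempty subset sums of the vectors $s_\ell P_\ell$ have norm at least $1/11$.*

*Proof.* Give each occurrence of a variable its own bit, and equate consecutive occurrences. Require the literals of each clause to sum to $1+y_1+2y_2$, where $y_1,y_2$ are new bits. Passing from bits to signs gives an integer system $A\bar s=T$ with a unique sign solution. It has at most $5N$ columns and no more rows than columns. Its column and row $\ell_1$ norms are at most $3$ and $6$, so $\|A\|^2\le18$.

Now apply the gadget of Anonymous (2027, Appendix B.3). Replace column $A_i$ by the $100$ vectors $\frac1{11}(A_i/100,\ 10(e_a-\mathbf 1/100))$, where the second component lies in a block $\mathbb R^{100}$ private to $i$. Let $Q=(T/11,0)$, and give all copies of $A_i$ the sign $\bar s_i$. Then $Ps=Q$ and $\|P\|^2\le100.18/121$. Before the scaling by $1/11$, squared column norms are at least $99$ and inner products are at most $2$ in absolute value.

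If a subset splits a block, the private component of its sum has norm at least $\sqrt{99}/11$. A union of blocks sums to $1/11$ times an integer vector. That vector is nonzero, since otherwise flipping those blocks would give a second solution. ∎

Below, $K\le k/100$ and $p=k-K$. In each construction, an output within $1/100$ of the weights reveals $s$ by comparison with the known, nearly orthogonal core vectors.

### B.2 Step 2: Raising the singular values

For $0<\gamma_0\le K^{-1/2}$, compute a $K\times K$ Cholesky factor $V$ with $V^\top V=P^\top P+\gamma_0^2I$, and set $m_0=V^{-\top}P^\top Q$. The vectors $s_\ell v_\ell$ satisfy Assumption 2.1. Moreover,
$$\delta=Vs-m_0=\gamma_0^2V^{-\top}s,\qquad\|\delta\|\le\gamma_0\sqrt K\le1.$$
Lemma A.2 gives a network $W$ and a function $F$, computable without knowing $s$, such that
$$\|f_W-F\|\le C\gamma_0\sqrt{K/k}.\tag{6}$$
The Kullback–Leibler divergence between $n$ noisy samples of $f_W$ and of $F$ is therefore
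$$\frac{n\|f_W-F\|^2}{2\sigma^2}\le\frac{Cn\gamma_0^2K}{\sigma^2k}.\tag{7}$$

**Positive independence.** Use Lemma A.1 and take $\gamma_0=2\eta\sqrt K$, which is allowed when $2\eta K\le1$. The vector $q_1=\gamma_0V^{-\top}s/\sqrt K$ has norm at most $1$ and satisfies $s_\ell v_\ell^\top q_1=2\eta$. So $W$ satisfies Assumption 2.2.

**Full rank with $k\le d<2k$.** Use the orthonormal padding and take $\gamma_0=2\gamma$. The network occupies exactly $k$ coordinates. Its matrix differs from $\mathrm{diag}(V\,\mathrm{diag}(s),I/2)$ by a matrix of norm $\|\delta\|/\sqrt p\le\gamma$, so $\sigma_{\min}(W)\ge\gamma$. The divergence (7) is at most $CKn/n_\star$.

### B.3 Step 3: A random perturbation when $d\ge2k$

Assume $n\le n_\star$ and $\gamma\le\sigma(kd)^{-3}$. Write $x=(x',x'',z)\in\mathbb R^{K'}\times\mathbb R^p\times\mathbb R^{d'}$, where $d'=d-p-K'\ge d/3$. Let $G=[g_1,\dots,g_K]$ be a $d'\times K$ matrix with independent $\mathcal N(0,16\gamma^2/d')$ entries. Take the weights
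$$s_\ell(P_\ell,\ 0,\ g_\ell)\quad(\ell\le K),\qquad(0,\ e_j/2,\ -Gs/p)\quad(j\le p).$$
With probability $1-o(1)$, all singular values of $G$ lie in $[3\gamma,5\gamma]$. On this event, Lemma A.2 with $v_\ell=(P_\ell,g_\ell)$ and $m_0=(Q,0)$ gives Assumption 2.1. Also $\sigma_{\min}(W)\ge3\gamma-5\gamma\sqrt{K/p}\ge\gamma$.

**Linearization.** Let $f_0$ be the network at $G=0$. By (1) and $Ps=Q$, it can be evaluated without knowing $s$. Put
$$\phi(x)=\mathrm{sign}(P^\top x'),\qquad\psi(x)=\frac1p\sum_j\mathrm{sign}(x''_j).$$
The sum of the weights does not depend on $G$. Applying (2) to each neuron gives
$$f_W(x)=f_0(x)+\tfrac12z^\top G\big(\phi(x)-\psi(x)s\big)+R(x),\qquad\|R\|\le Ck\gamma^{3/2}.\tag{8}$$
Dropping $R$ changes the law of the data by a divergence of at most $Cnk^2\gamma^3/\sigma^2\le Ck^2\sqrt{kd}\,\gamma=o(1)$.

Let $\mathbb P_s$ be the law of the data with $R$ dropped and $G$ averaged out. By Pinsker's inequality, a learner for the class reveals $s$ with probability at least $1/2$ under $\mathbb P_s$. Let $\mathbb P_0$ be the same law with the term $\psi(x)s$ also deleted. The reduction can sample from $\mathbb P_0$.

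**Divergence.** Given the covariates, the labels are Gaussian under both laws, with a common mean. Their covariances $\Sigma_s,\Sigma_0$ are both at least $\sigma^2I$. The difference $D=\Sigma_s-\Sigma_0$ has entries
$$D_{ij}=\frac{4\gamma^2}{d'}(z_i^\top z_j)\Delta_{ij},\qquad\Delta_{ij}=K\psi_i\psi_j-\psi_is^\top\phi_j-\psi_js^\top\phi_i .$$
The two conditional divergences sum to $\frac12\mathrm{tr}(\Sigma_0^{-1}D\Sigma_s^{-1}D)\le\|D\|_F^2/(2\sigma^4)$.

The correlation matrix of the columns of $P$ has norm at most $2$. By Schur's inequality, so does each of its entrywise powers. Hence (4) gives $\mathbb E(s^\top\phi)^2\le2K$. Since $\mathbb E\psi^2=1/p$, we get $\mathbb E\Delta_{ij}^2\le CK/k$ for $i\ne j$. On the diagonal we use $|\Delta_{ii}|\le3K$. The $z_i$ are independent of the $\Delta_{ij}$, so
$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\le\frac{C\gamma^4}{\sigma^4}\Big(\frac{n^2K}{kd}+nK^2\Big)\le CK\Big(\frac n{n_\star}\Big)^2+o(1).\tag{9}$$

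### B.4 Step 4: Completing the reductions

One trial builds the instance, runs the learner on simulated data under a time limit, decodes the signs and checks the assignment. Suppose the learner reveals $s$ with probability at least $1/2$ under a law whose divergence from the simulated law is at most $\kappa$. If $\pi_0$ is the success probability on simulated data, data processing gives $\kappa\ge\frac12\log(1/\pi_0)-\log2$. Thus $O(e^{2\kappa})$ trials solve the formula with constant probability. A random padding is redrawn in each trial.

On a Turing machine, the learner asks for approximations to its real inputs. The reduction can compute these to any requested precision with polynomial overhead, so the same argument applies.

**Theorem 3.1.** By Steps 2 and 3, $\kappa\le CKn/n_\star+1$ for every $d\ge k$ and $n\le n_\star$. For part 1, take $k=50000N$. If $n\le cn_\star$ with $c$ small, then $\kappa\le c_\star N/4+1$. A learner with time $2^{o(k)}$ would solve the formula in time $e^{c_\star N/2+o(N)}$, contradicting ETH. For part 2, assume $a\le1$ and take $k=\lceil(50000N)^{1/a}\rceil$. Then $K\le k^a$ and $\kappa=O(1)$, so the reduction runs in polynomial time.

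**Theorems 3.2 and 3.3.** Fix a large constant $B$ and take the least $k$ with $h\ge BN$. By our conventions on the parameters, $h=O(N)$ and $k=2^{o(N)}$. Also $K\le500h/B$, and $h\le\min\{1/\eta,d,k\}$ in both theorems. Hence $K\le\min\{d,k\}/100$ and $2\eta K\le1$. The positively independent construction of Step 2 therefore applies, with $d_0=d-K-1$.

For Theorem 3.2, (6) gives $\|f_W-F\|\le C\eta K/\sqrt k\le\varepsilon$. So $y=F(x)$ is itself a valid instance, and we may take $\kappa=0$. For Theorem 3.3, (7) gives
$$\kappa\le\frac{Cn\eta^2K^2}{\sigma^2k}\le\frac{CK^2}h\le\frac{c_\star N}4 .$$
In either case a learner with time $2^{o(h)}$ contradicts ETH. ∎

## C PROOFS FOR TRACTABILITY (THEOREMS 4.1 AND 4.2)

We write $v_\ell=s_\ell w_\ell$ for the unoriented weights, so that $m=Vs$.

### C.1 Estimates with Gaussian errors

**Lemma C.1.** *Assume Assumption 2.1 and Gaussian noise, and let $k^{-O(1)}\le\tau\le(kd)^{-5}$. From $(kd)^C+\widetilde O(\sigma^2/\tau^2)$ samples one can compute in polynomial time a sequence of $\lceil\log_2k\rceil+2$ estimates*
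$$[\widehat V_i,\widehat m_i]=[V,m]+\Gamma_i+B_i .$$
*Given the earlier batches and the covariates of the current batch, $\Gamma_i$ is a centered Gaussian array with covariance at most $\tau^2I$. With probability at least $0.9$, $\|B_i\|_F\le\tau$ for all $i$.*

*Proof.* Start from Fact A.3 with $\delta_0=k^{-3}$. Given estimates with column errors at most $\delta\le\delta_0$, regress $2y$ by least squares on
$$\Phi(x)=\big[\mathrm{sign}(\widehat v_1^\top x)x,\ \dots,\ \mathrm{sign}(\widehat v_k^\top x)x,\ x\big],$$
using a fresh batch. By (1), $2f_W=\langle\Phi,[V,m]\rangle+e$, where
$$e(x)=2\sum_\ell|v_\ell^\top x|\,\mathbf 1\{\mathrm{sign}(v_\ell^\top x)\ne\mathrm{sign}(\widehat v_\ell^\top x)\}.$$
Each term is supported on a double wedge of angle $O(\delta)$ bounded by its zero set, so $\|e\|\le Ck\delta^{3/2}$.

The estimated directions have absolute cosines at most $0.6$. For such directions, the proof of Lemma C.5 in Anonymous (2027) shows that one even Hermite component of $\sum_\ell\mathbf 1\{\widehat v_\ell^\top x\ge0\}h_\ell^\top x$ has squared norm at least $c\sum\|h_\ell\|^2/\log^{5/2}k$. The first $k$ blocks of $\Phi$ are even and the last is odd. Hence the second-moment matrix of $\Phi$ is at least $\lambda I$, with $\lambda=c\log^{-5/2}k$.

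Use batches of size $n'=\lceil\max\{(kd)^3,\,8\sigma^2/(\lambda\tau^2)\}\rceil$. The empirical second-moment matrix has mean squared Frobenius error at most $C(kd)^2/n'$. It is therefore at least $\lambda I/2$, except with probability $\widetilde O(1/k)$. On this event, the label noise contributes a Gaussian error $\Gamma$ with covariance at most $\tau^2I$. Off this event, set $\Gamma=0$.

Let $B$ be the rest of the error. By Markov's inequality for the empirical norm of $e$, with probability $0.95$ we have $\|B\|_F=\widetilde O(k\delta^{3/2})$ in each of $O(\log k)$ rounds. With high probability the new column error is then at most $\delta/2+\widetilde O(\tau\sqrt d)$, which is again at most $\delta_0$. After $O(\log k)$ rounds, $\delta=\widetilde O(\tau\sqrt d)$. In the rounds that follow, $\|B\|_F=\widetilde O(kd^{3/4}\tau^{3/2})\le\tau$. Output the estimates from these rounds. ∎

### C.2 Proof of Theorem 4.1

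Write $E_i=\widehat V_i-V$ and $e_i=\widehat m_i-m$. The column errors are $o(1)$, so it suffices to find $s$.

**Full rank.** Take $\tau=\min\{(kd)^{-5},\ \gamma(kd)^{-1/4}/\log k\}$ and compute
$$L=(\widehat V_1^\top\widehat V_2)^{-1}\widehat V_1^\top .$$
For the analysis, write $V=UR$, where $U$ has orthonormal columns and $\|R^{-1}\|\le1/\gamma$. Put $L_0=R^{-\top}\widehat V_1^\top=U^\top+R^{-\top}E_1^\top$. This matrix is fixed before the second batch. The usual net bound for Gaussian matrices gives, with high probability,
$$\|E_1\|\le C\tau\sqrt d,\qquad\|U^\top E_1\|\le C\tau\sqrt k,\qquad\|L_0E_2\|\le C\|L_0\|\tau\sqrt k .$$
In particular,
$$\frac{\|L_0\|\tau\sqrt k}\gamma\le\frac{\tau\sqrt k}\gamma+\frac{C\tau^2\sqrt{kd}}{\gamma^2}=O(1/\log k).$$
Now $L_0\widehat V_2R^{-1}=I+\Delta$, where $\Delta=R^{-\top}E_1^\top U+L_0E_2R^{-1}$ has norm $O(1/\log k)$. So $L$ exists and equals $R^{-1}(I+\Delta)^{-1}L_0$. Since $L\widehat V_2=I$, we have $I-LV=LE_2$. Therefore
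$$\|I-LV\|\le\tfrac18,\qquad\|L\|\tau\sqrt k=O(1/\log k).\tag{10}$$

Start from any sign vector $s'$. For $i=3,4,\dots$, replace it by the sign of
$$s'+L(\widehat m_i-\widehat V_is')=s+(I-LV)(s'-s)+L(e_i-E_is').$$
Each coordinate of the last term is a linear functional of $\Gamma_i+B_i$. This functional is fixed before batch $i$ and has norm at most $\|L\|\sqrt{k+1}$. By (10), with high probability all these coordinates are $O(1/\sqrt{\log k})<1/2$ in all rounds.

If $s'$ has $u$ wrong signs, the middle term has squared norm at most $u/16$. At most $u/4$ of its coordinates can then reach $1/2$ in absolute value. The number of wrong signs thus falls by a factor of four in each round, and it is zero after $\lceil\log_2k\rceil$ rounds.

**Positive independence.** Take $\tau=\min\{(kd)^{-5},\ \eta/(\sqrt{kd}\log k)\}$ and use one estimate. With high probability, all column errors are at most $\eta/24$ and $\|\widehat Vs-\widehat m\|\le\eta/100$. By convex optimization, find $z\in[-1,1]^k$ with $\|\widehat Vz-\widehat m\|\le\eta/50$.

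The numbers $\alpha_\ell=1-s_\ell z_\ell$ are nonnegative, and $V(s-z)=W\alpha$. Assumption 2.2 gives
$$\Big(\frac\eta{12}-\frac\eta{24}\Big)\|\alpha\|_1\le\|\widehat V(s-z)\|\le\frac{3\eta}{100}.$$
Hence $\|\alpha\|_1<1$ and $\mathrm{sign}(z)=s$. ∎

### C.3 Proof of Theorem 4.2

Write $r_\ell=\|w_\ell\|$ and $u_\ell=w_\ell/r_\ell$. Choose $j=O(\log k)$ and $t=4j$ such that $k^3(3/4)^j\le\varepsilon$ and $(25k)^{-1/t}\ge0.99$. Put $\beta=10t^{5/4}\varepsilon$. The hypothesis on $\varepsilon$ gives $t\beta\sqrt k=o(1)$.

**Moments.** Let $\mathcal H_t$ be the Hermite tensor. By equations (33) and (71) of Anonymous (2027),
$$M_t:=\sum_\ell r_\ell u_\ell^{\otimes t}=c_t^{-1}\mathbb E[f_W\mathcal H_t],\qquad c_t^2\ge t!/(10t^{5/2}).$$
Set the label to zero whenever $\|x\|>\sqrt d+\log k$. The misspecification remains at most $2\varepsilon$, so Bessel's inequality bounds the bias of $c_t^{-1}y\mathcal H_t(x)$ by $2\sqrt{10}\,t^{5/4}\varepsilon$ in Frobenius norm. The second moment of this tensor is $k^{O(t)}$. Averaging $k^{O(\log k)}$ samples therefore gives, with probability $0.99$,
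$$\|\widehat M-M_t\|_F\le\beta,\qquad\|\widehat m-m\|\le\beta .$$

**Candidate directions.** The vectors $u_\ell^{\otimes j}$ are within $k2^{-j}$ of an orthonormal family $o_\ell$. Thus $\widehat M=\sum r_\ell o_\ell^{\otimes4}+E$ with $\|E\|_F\le2\beta$. Contracting the last $2j$ indices with a standard Gaussian tensor $G$ gives
$$\sum_\ell r_\ell g_\ell o_\ell o_\ell^\top+E[G],$$
where the $g_\ell$ are independent standard Gaussians.

Fix $\ell$. With probability $k^{-O(1)}$, we have $g_\ell\ge48\sqrt{\log k}$ while all other $|g_i|\le2\sqrt{\log k}$. By Gaussian concentration, the event $\|E[G]\|_F>C\beta\sqrt{\log k}$ has much smaller probability when $C$ is large. When the first event holds and the second fails, the top singular vector is within $C\beta$ of $\pm u_\ell^{\otimes j}$. Reshape it as a $d\times d^{j-1}$ matrix. The top left singular vector of that matrix is within $C\beta$ of $\pm u_\ell$. Polynomially many repetitions produce such a candidate for every $\ell$.

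**Filtering.** Keep the candidates $v$ with $\langle\widehat M,v^{\otimes t}\rangle\ge1/24$. All the good candidates pass. Any candidate that passes has $|u_\ell^\top v|\ge(25k)^{-1/t}\ge0.99$ for some $\ell$. Its correlation with every other direction is then at most $3/4$, so $r_\ell(u_\ell^\top v)^t\ge1/26$. Consequently
$$\widehat M[v^{\otimes(t-1)}]=r_\ell(u_\ell^\top v)^{t-1}u_\ell+O(\beta),$$
and after normalization this vector is within $C\beta$ of $\pm u_\ell$. Cluster these vectors up to sign and keep one $\widehat u_\ell$ from each cluster.

**Frobenius accuracy.** Set $\widehat v_\ell=\widehat M[\widehat u_\ell^{\otimes(t-1)}]$, and let $v_\ell=\pm w_\ell$ point along $\widehat u_\ell$. Then
$$\|M_t[\widehat u_\ell^{\otimes(t-1)}]-v_\ell\|\le Ct\beta^2+k(3/4)^{t-1}\le\beta/\sqrt k .$$
The Gram matrix of the tensors $\widehat u_\ell^{\otimes(t-1)}$ has norm at most $2$. Their contractions with $\widehat M-M_t$ therefore have total squared norm at most $2\beta^2$. Hence $\|\widehat V-V\|_F\le3\beta$, and every $z\in[-1,1]^k$ satisfies
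$$\|(\widehat Vz-\widehat m)-(Vz-m)\|\le\zeta:=4\beta\sqrt k=o(1).$$

**Orientation.** By (5), $s$ is the only sign vector with estimated residual at most $3\zeta$. There are three ways to find it.

1. Compute $z\in[-1,1]^k$ with estimated residual at most $2\zeta$, and put $\alpha_\ell=1-s_\ell z_\ell$. Then $\eta\|\alpha\|_1/12\le\|W\alpha\|\le3\zeta$. So $\mathrm{sign}(z)$ has at most $36\zeta/\eta$ errors, and it suffices to test $(k+1)^{36\zeta/\eta}$ candidates.
2. Round each $\widehat v_\ell$ to a grid with error at most $\zeta/k$. The signed partial sums take $k^{O(d)}$ values. Dynamic programming finds a sign vector with rounded residual at most $2\zeta$, and hence with estimated residual at most $3\zeta$.
3. Test all $2^k$ sign vectors.

Since $\zeta=O(\varepsilon\sqrt k\log^{5/4}k)$, the fastest of the three takes time $\exp(O((1+h)\log^3k))$. This bound also covers the $k^{O(\log k)}$ cost of the earlier steps. ∎
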